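# Universal Covers up to an Error: Sharp Depth and Distortion Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi et al. (2023) state that an injective graph neural network, with at least twice as many layers as the diameter, identifies two attributed graphs of equal order exactly when their attributed universal covers are isomorphic. We show that this depth is insufficient, determine the correct depth asymptotically, and strengthen the equivalence to a two-sided inequality between distances. For $n$ nodes, diameter $d$ and cycle rank $\beta$, a depth of $\min\{n,(\beta+3)d+1\}$ suffices, and $(1-o(1))\beta d$ can be necessary. At the sufficient depth, the distance between the universal covers is at most $\kappa^*$ times the distance visible to message passing. Here $\kappa^*\le n$ is an explicit odd integer determined by the unattributed graph. Every odd value of this constant is attained, and extra layers do not reduce it in the worst case. Non-backtracking aggregation removes the distortion, at a depth that is quadratic in the number of edges in the worst case.

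## 1 Introduction

A graph neural network (GNN) sees a graph through the trees obtained by unfolding it, so universal covers are a natural measure of its power. The main theorem of Choi et al. (2023, Theorem 3.3) expresses this for continuous node attributes. It concerns connected graphs of equal order and diameter at most $d$. It asserts that an injective network with at least $2d$ layers gives them equal representations if and only if their attributed universal covers are isomorphic.

The theorem leaves two problems. First, its depth bound is incorrect: it fails for a pair of graphs on 21 nodes (Remark 3.5). The classical bound of $n$ layers for $n$ nodes is valid, but it does not use the diameter. Second, continuous attributes are rarely exactly equal. One would like to know whether graphs that message passing can barely separate have nearly isomorphic covers, and how much the error can grow.

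We treat both problems in a single theorem. The contributions are the following.

1. **A Quantitative Characterization:** The message passing distance $\delta_l$ and the cover distance $\Delta$ satisfy $\delta_l\le\Delta\le\kappa^*\delta_l$. The case of distance zero is the corrected theorem of Choi et al. (Theorem 3.3, Section 3)

2. **The Correct Depth:** It suffices to use $\min\{n,(\beta+3)d+1\}$ layers, where $\beta$ is the size of a cycle basis. The term $\beta d$ is optimal, including its leading constant. (Theorems 3.3 and 3.6, Section 3)

3. **The Optimal Distortion:** Every odd value of $\kappa^*$ is attained with scalar attributes and maximum degree four, however deep the network is. (Theorem 3.7, Section 3)

4. **Removing the Distortion:** Non-backtracking networks recover $\Delta$ exactly. On graphs with $m$ edges, the worst-case depth for this is $\Theta(m^2)$. (Theorems 4.2 and 4.3, Section 4)

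## 2 Related Works

**Graph Neural Networks (GNNs)** Input graphs are finite, simple, undirected and connected. Each node $v$ has an attribute $f(v)$ in a normed space. A graph with $n$ nodes and $m$ edges has cycle rank $\beta=m-n+1$. A network with $l$ layers computes

$$h_v^{(0)}=f(v),\qquad h_v^{(t)}=\Phi_t\big(h_v^{(t-1)},\{\!\{h_u^{(t-1)}:u\in N(v)\}\!\}\big),\qquad h_G=\mathrm{READOUT}\big(\{\!\{h_v^{(l)}:v\in V(G)\}\!\}\big).$$

The map $\Phi_t$ performs both aggregation and combination. The network is *injective* if all layers and the readout are injective. Such networks have the power of color refinement, also called the Weisfeiler–Leman test (Xu et al., 2019; Morris et al., 2019).

**Covering spaces** The connection between color refinement and covers goes back to Angluin (1980). It was developed by Norris (1995) and Krebs & Verbitsky (2015), and applied to GNNs by Bamberger (2022) and Choi et al. (2023).

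**Definition 2.1.** The universal cover of $G$ is a tree $\tilde G$ with a map $\pi:\tilde G\to G$ that is bijective on each neighborhood. Nodes in $\pi^{-1}(v)$ are *lifts* of $v$ and inherit its attribute.

Choi et al. use a directed version with loops, which gives the same isomorphism relation (their Lemma A.23).

**Improvements** For graphs on $n$ nodes, $n$ refinement rounds decide whether the covers are isomorphic, and $(1-o(1))n$ can be necessary (Krebs & Verbitsky, 2015). Kiefer & McKay (2020) and Kiefer & de Mel (2025) study the graphs that take longest to stabilize. Hendrickx (2014) gives a depth bound $O(d+d\log(n/d))$, but it requires port numberings. Enomoto & Usami (1999) prove an inequality equivalent to $n\le(\beta+1)(d-1)+3$ for 2-connected graphs with $d\ge2$. We need, and prove, a similar count for graphs of minimum degree at least two.

Distances between unfolding trees were introduced by Chen et al. (2022) and Chuang & Jegelka (2022). Our $\delta_l$ is a worst-case version of their recursions, in the spirit of approximate bisimulation (Girard & Pappas, 2007). Böker et al. (2023) prove topological equivalences between related distances. The closest quantitative result is that of Sverdlov et al. (2024). They construct networks of depth $n$ that are bi-Lipschitz for the tree mover's distance and for a doubly stochastic distance, with unspecified constants. We compare message passing with the covers themselves and obtain a sharp constant.

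## 3 GNNs and Universal Covers

For a distance $\rho$ and finite multisets $A,B$, let

$$W_\rho(A,B)=\min_{\sigma:A\to B\text{ bijective}}\ \max_{a\in A}\rho(a,\sigma a).$$

This is $\infty$ if the sizes differ, and $0$ if both multisets are empty.

**Definition 3.1.** Put $\rho_0(v,w)=\|f(v)-f(w)\|$ and

$$\rho_{t+1}(v,w)=\max\{\rho_t(v,w),\,W_{\rho_t}(N(v),N(w))\}.$$

The *message passing distance* is $\delta_l(G,H)=W_{\rho_l}(V(G),V(H))$.

The *cost* of an isomorphism $\varphi$ between the underlying trees of two attributed trees is $\sup_x\|f(x)-f(\varphi x)\|$. The *cover distance* $\Delta(G,H)$ is the least cost of an isomorphism $\tilde G\to\tilde H$, or $\infty$ if there is none. The minimum exists because only finitely many costs are possible.

We measure the distance between layer inputs $(h,M)$ and $(h',M')$ by $\max\{\|h-h'\|,W(M,M')\}$, and between readout inputs by $W$, where $W$ is taken with respect to the norm. Then $\delta_l(G,H)$ is exactly the supremum of $\|h_G-h_H\|$ over $l$-layer networks whose layers and readout are 1-Lipschitz (Lemma A.1).

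**Definition 3.2.** Put $K_0=V(G)$ and $K_{t+1}=\{v:|N(v)\cap K_t|\ge2\}$, so that each step removes the current leaves. Let $s$ be the first index with $K_{s+1}=K_s$ or $K_{s+1}=\emptyset$. The *core* of $G$ is $K=K_s$. It is the center if $G$ is a tree, and the 2-core otherwise. Set

$$\lambda(G)=s+|K|.$$

Call two nodes *structurally equivalent* if the covers rooted at their lifts are isomorphic when attributes are ignored. Let $\kappa(G)$ be the largest number of pairwise structurally equivalent core nodes. Let $\kappa^*(G)$ be the largest odd integer not exceeding $\kappa(G)$.

**Theorem 3.3.** *Let $G$ and $H$ be attributed graphs with $n$ nodes each, and let $G$ have diameter $d$ and cycle rank $\beta$. Then*

$$\lambda(G)\le\min\{n,\ (\beta+3)d+1\},\tag{1}$$

*and for every $l\ge\lambda(G)$,*

$$\delta_l(G,H)\ \le\ \Delta(G,H)\ \le\ \kappa^*(G)\,\delta_l(G,H).\tag{2}$$

The proof is in Appendices A.2–A.4. Only the parameters of $G$ enter the bounds. When $\kappa(G)\le2$, the two distances in (2) are equal. This includes all trees and, by Babai et al. (1980), almost all graphs. Combining the theorem with Lemma A.1 gives its form for networks.

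**Corollary 3.4.** *Let $G,H$ be as above, and consider a network with $l\ge\lambda(G)$ layers.*

*(a) If the network is injective, then $h_G=h_H$ if and only if there is an attribute-preserving isomorphism $\tilde G\to\tilde H$.*

*(b) Suppose its $t$-th map, counting the readout as map $l+1$, sends inputs at distance $D$ to outputs at distance between $\alpha_t\min\{1,D\}$ and $\gamma_tD$, where $0<\alpha_t\le1$ and $\gamma_t>0$. Then*

$$\Big(\prod_t\alpha_t\Big)\min\Big\{1,\frac{\Delta(G,H)}{\kappa^*(G)}\Big\}\le\|h_G-h_H\|\le\Big(\prod_t\gamma_t\Big)\Delta(G,H).$$

*Remark 3.5.* The depth $2d$ stated by Choi et al. does not suffice in part (a). Form $G$ by joining a hub to all nodes of two disjoint paths on 10 nodes each. Form $H$ in the same way from paths on 9 and 11 nodes. Use constant attributes. Both graphs have diameter 2.

Let $e(v)$ be the distance along its path from $v$ to the nearer end. Each graph has four path nodes for each value of $\min\{e(v),4\}$. Induction on $t\le4$ shows that $\rho_t$ vanishes on the pair of hubs and on pairs of path nodes with equal $\min\{e(v),t\}$. Thus every four-layer network gives $h_G=h_H$. The covers are not isomorphic, since deleting their nodes of degree 20 leaves paths of different lengths.

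Let $L(\beta,d)$ be the least depth at which the equivalence in Corollary 3.4(a) holds for all pairs of equal order with cycle rank at most $\beta$ and diameter at most $d$.

**Theorem 3.6.** *As $\beta\to\infty$, uniformly in $d\ge2$,*

$$(1-o(1))\,\beta\max\{1,d-2\}\le L(\beta,d)\le(\beta+3)d+1.$$

*In particular, $L(\beta,d)=(1+o(1))\beta d$ as $\beta,d\to\infty$.*

**Theorem 3.7.** *Let $k\ge4$ be even. Each of the following classes contains graphs $G,H$ with $\Delta(G,H)\ge k-1$ and $\delta_l(G,H)\le1$ for every $l$:*

*(a) cycles on $2k$ nodes, with attributes in $(\mathbb R^{2k},\|\cdot\|_\infty)$;*

*(b) graphs on $5k$ nodes with maximum degree four, scalar attributes and $\kappa=k$.*

*In case (b), the right-hand inequality in (2) is therefore an equality.*

These theorems are proved in Appendices A.5 and A.6. Together with (2), Theorem 3.7 shows that the worst distortion on graphs with at most $n$ nodes is $\Theta(n)$ at every depth $l\ge n$.

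## 4 Non-Backtracking Graph Neural Networks

**Motivation** Suppose we build an isomorphism of covers outward from a root, and reach a pair $(v,w)$ from a pair $(u,u')$. We must now use a bijection $N(v)\to N(w)$ that sends $u$ to $u'$. Conventional message passing supplies a bijection that may not do so. When the error is zero, exchanging two partners repairs it for free. When the error is positive, exchanges can increase it, and Theorem 3.7 shows that this loss is unavoidable. Non-backtracking networks (see Park et al., 2024) keep track of the arrival edge.

**Definition 4.1.** A *non-backtracking network* of depth $l\ge1$ keeps a state on each directed edge $u\to v$, initially $f(u)$. Each of the first $l-1$ layers updates it from its current value and the multiset of states on the edges $w\to u$ with $w\ne v$. The last layer forms a state at $v$ from $f(v)$ and the multiset of its incoming states. A readout follows.

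Let $\delta_l^{\rm nb}(G,H)=W_\rho(V(G),V(H))$, where $\rho(v,w)$ is the least cost of a rooted isomorphism between the radius-$l$ balls about lifts of $v$ and $w$, or $\infty$ if there is none. This is the supremum of output distances over such networks with 1-Lipschitz maps (Appendix A.7).

**Discriminative Power** At sufficient depth, these networks lose nothing.

**Theorem 4.2.** *Let $G,H$ have equal order and at most $m$ edges each. Then $\delta_l^{\rm nb}(G,H)\le\Delta(G,H)$, with equality for $l>4m^2$.*

**Computational Complexity** Quadratic depth is needed even to achieve a fixed constant distortion.

**Theorem 4.3.** *For every integer $p\ge4$ there are graphs $G,H$ with $2p+1$ nodes, $4p$ edges and scalar attributes such that, for all $l\ge1$,*

$$\Delta(G,H)\ge\frac13,\qquad \delta_l^{\rm nb}(G,H)\le\frac{p+l}{p(p-1)}.$$

## 5 Conclusion

The depth needed to determine an attributed universal cover is governed by the product of the diameter and the cycle rank. At that depth, message passing also determines the distance between covers up to the factor $\kappa^*$.

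Some finer questions remain open. We prove optimality of the constant for even $\kappa$, but not for odd $\kappa\ge3$. In terms of $n$ alone, for $n$ divisible by four, we locate the best constant only between $n/2-1$ and $n-1$. We also do not determine the lower-order terms of $L(\beta,d)$.

# A Proofs

## A.1 Graph neural networks

**Lemma A.1.** *Consider networks with $l$ layers.*

*(a) For an injective network, $h_G=h_H$ if and only if $\delta_l=0$.*

*(b) Under the conditions on the maps in Corollary 3.4(b),*

$$\Big(\prod_t\alpha_t\Big)\min\{1,\delta_l\}\le\|h_G-h_H\|\le\Big(\prod_t\gamma_t\Big)\delta_l.$$

*(c) The supremum of $\|h_G-h_H\|$ over networks with 1-Lipschitz maps is $\delta_l$.*

*Proof.* For (a), induction gives $h_v^{(t)}=h_w^{(t)}$ if and only if $\rho_t(v,w)=0$. For (b), induction gives

$$\alpha_1\cdots\alpha_t\min\{1,\rho_t(v,w)\}\le\|h_v^{(t)}-h_w^{(t)}\|\le\gamma_1\cdots\gamma_t\,\rho_t(v,w).$$

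The inductive step uses that nondecreasing functions commute with minima and maxima, and that $\alpha_1\cdots\alpha_t\le1$. In both cases, the readout is one more step of the same kind.

The upper bound in (c) follows from the upper estimate just proved. For the converse, fix $\tau>0$ and use Fréchet's distance coordinates. Let layer $t$ output the vector of distances, truncated at $\tau$, from its input to each of the inputs it receives at the nodes of $G$ and $H$. With the maximum norm, this map is 1-Lipschitz. On those particular inputs it preserves distances up to truncation at $\tau$. Define the readout in the same way. Then $\|h_G-h_H\|=\min\{\tau,\delta_l\}$, and we let $\tau\to\infty$. ∎

## A.2 From universal covers to hidden node attributes

Call a nonempty relation $R\subseteq V(G)\times V(H)$ an *$\varepsilon$-bisimulation* if each $(v,w)\in R$ satisfies $\rho_0(v,w)\le\varepsilon$ and admits a bijection $b_{vw}:N(v)\to N(w)$ contained in $R$.

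**Lemma A.2.** *If $G,H$ have equal order, every $\varepsilon$-bisimulation $R$ contains a bijection $V(G)\to V(H)$. Consequently $\delta_l\le\varepsilon$ for all $l$.*

*Proof.* Induction gives $\rho_t\le\varepsilon$ on $R$ for all $t$, so it suffices to find the bijection. The case of one node is trivial. Otherwise, consider the Markov chain on $R$ that moves from $(v,w)$ to $(u,b_{vw}u)$ for a uniform $u\in N(v)$. Let $\mu$ be a stationary distribution.

The marginals of $\mu$ are stationary for the simple random walks on $G$ and $H$. By connectedness, they are proportional to the degrees. Related nodes have equal degree, so the matrix $\mu(v,w)/\deg v$ has constant positive row sums and constant column sums. It is square, and hence a multiple of a doubly stochastic matrix. By Birkhoff's theorem, its support contains a bijection. ∎

If $\varphi:\tilde G\to\tilde H$ has cost $\varepsilon$, then

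$$R_\varphi=\{(\pi x,\pi\varphi x):x\in V(\tilde G)\}$$

is an $\varepsilon$-bisimulation. This proves the left-hand inequality in (2), for every $l$.

## A.3 From hidden node attributes to universal covers

Let $l\ge\lambda(G)$ and $\varepsilon=\delta_l(G,H)$, which we may assume finite. Fix a bijection $\sigma:V(G)\to V(H)$ with $\rho_l(v,\sigma v)\le\varepsilon$ for all $v$. We construct an isomorphism of covers of cost at most $\kappa^*(G)\varepsilon$.

Two ingredients are classical. Extracting an equitable partition from the support of a matrix comes from fractional isomorphism (Ramana et al., 1994). Step 4 is the 2-connectivity of elementary bipartite graphs (Lovász & Plummer, 1986).

**Step 1: the trees outside the core.** Define $K'_t\subseteq V(H)$ by the recursion of Definition 3.2, and put $K'=K'_s$ with the index $s$ of $G$. Induction on $t$ gives

$$\rho_t(v,w)<\infty\quad\Longrightarrow\quad(v\in K_t\iff w\in K'_t).\tag{3}$$

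Since $\rho_t$ is nondecreasing in $t$, we have $\sigma(K)=K'$. Removing leaves preserves connectedness, so $K$ and $K'$ induce connected graphs.

The *level* of $v\in V(G)$ is the largest $j\le s$ with $v\in K_j$. Its *children* are its neighbors outside $K_j$. If $j<s$, then $v$ is a leaf of $G[K_j]$, which is connected and has at least three nodes. So $v$ has exactly one neighbor in $K_j$, and that neighbor lies in $K_{j+1}$. Thus $v$ and its descendants form a rooted tree $T_v$, and $G$ consists of its core with $T_v$ attached at each $v\in K$. The same holds for $H$.

We claim that if $v$ has level $j$ and $\rho_{j+1}(v,w)\le\varepsilon$, then there is a rooted isomorphism $T_v\to T_w$ of cost at most $\varepsilon$. By (3), $w$ also has level $j$. There is a bijection $N(v)\to N(w)$ along which $\rho_j\le\varepsilon$, and by (3) it maps children onto children. Children have level at most $j-1$, so induction on $j$ proves the claim.

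If $|K|=1$, this finishes the proof, since $l\ge s+1$. Assume from now on that $|K|\ge2$. In Steps 2–4, neighbors and degrees refer to $G[K]$ and $H[K']$. All these degrees are positive.

**Step 2: a partition of the two cores.** Suppose $t\ge s$ and $(v,w)\in K\times K'$ satisfies $\rho_{t+1}(v,w)\le\varepsilon$. By (3), there is a bijection $b_{vw}$ between their neighborhoods along which $\rho_t\le\varepsilon$. In particular, $\deg v=\deg w$.

For $s\le t\le s+|K|$, a *$t$-plan* is a nonnegative matrix on $K\times K'$ with row sums $\deg v$ and column sums $\deg w$, supported on pairs with $\rho_t\le\varepsilon$. Placing weight $\deg v$ at $(v,\sigma v)$ gives a $t$-plan for each such $t$.

Let $E_t$ be the union of the supports of all $t$-plans, viewed as a bipartite graph on $K\sqcup K'$. By averaging, it is the support of a single $t$-plan. We have $E_{t+1}\subseteq E_t$. No $E_t$ has an isolated node, so each has between $1$ and $|K|$ components. There are $|K|+1$ indices, and hence some consecutive graphs $E_t$ and $E_{t+1}$ have the same components. Fix this $t$ and call these components *cells*.

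**Step 3: the partition is equitable.** Let $P$ be a $(t+1)$-plan with support $E_{t+1}$. Define

$$Q(u,u')=\sum_{(v,w)\in E_{t+1}}\frac{P(v,w)}{\deg v}\,\mathbf 1[u\in N(v),\ b_{vw}u=u'].$$

The row sum at $u$ is $\sum_{v\in N(u)}\sum_wP(v,w)/\deg v=\deg u$. Since $\deg v=\deg w$ on $E_{t+1}$, the column sum at $u'$ is likewise $\deg u'$. So $Q$ is a $t$-plan.

It follows that $(u,b_{vw}u)\in E_t$ whenever $(v,w)\in E_{t+1}$ and $u\in N(v)$. Thus $b_{vw}$ preserves cells. Since cells are connected in $E_{t+1}$, any two nodes in one cell have the same number of neighbors in each cell.

**Step 4: cells have small diameter.** Consider a cell with its edges from $E_{t+1}$. All its nodes have the same core degree $D$, so each carries total $P$-weight $D$. Summing weights shows that the cell has the same number $k$ of nodes on each side.

Delete a node $x$ of the cell, say $x\in K$, and let $C$ be a remaining component. The weight between $x$ and $C$ is

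$$D\,(|C\cap K'|-|C\cap K|).$$

This is positive, and hence at least $D$. As the total weight at $x$ is $D$, there is only one such component. The same argument applies to $x\in K'$.

The cell is therefore a single edge or is 2-connected. In the latter case, any two of its nodes lie on a cycle of length at most $2k$. In both cases, nodes on opposite sides are at an odd distance at most $k$.

**Step 5: the isomorphism.** Let $v,w$ lie in one cell, possibly on the same side. There is a cell-preserving isomorphism between the universal covers of their cores, rooted at lifts of $v$ and $w$. Indeed, it can be built outward. When two nodes and their parents have been matched within cells, Step 3 shows that their remaining neighbors can be matched within cells.

The cover of the whole graph is obtained from that of its core by attaching $T_u$ at every lift of $u$. Since $t+1\ge s+1$, Step 1 applies to each edge of $E_{t+1}$. If $u,u'$ are at distance $r$ in $E_{t+1}$, composition therefore gives an isomorphism $T_u\to T_{u'}$ of cost at most $r\varepsilon$. These maps extend the isomorphism to the whole covers.

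Taking $v,w\in K$ shows that the nodes of $G$ in a cell are structurally equivalent. Hence $k\le\kappa(G)$ for every cell. Taking $v\in K$ and $w\in K'$, Step 4 bounds every distance $r$ that is used by $\kappa^*(G)$. The resulting isomorphism has cost at most $\kappa^*(G)\varepsilon$, which proves (2). ∎

## A.4 Proof of the depth bound in Theorem 3.3

Each of the first $s$ steps removes a node, so $\lambda(G)\le n$. If $s\ge1$, there is a node of level $s-1$. Every node of level $j$ with $0<j<s$ has a child of level $j-1$. So some attached tree has height $s$, and $s\le d$. It remains to prove

$$|K|\le(\beta+2)d+1.\tag{4}$$

This is immediate if $G$ is a tree or its core is a cycle. Otherwise, work inside the core. It has minimum degree at least two, cycle rank $\beta$ and diameter at most $d$. Its edges split into *threads*: paths, possibly closed, whose interior nodes have degree two and whose ends have degree at least three.

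Let a longest thread have length $2r$ or $2r+1$. Let $x$ be the node $r$ steps along it, and let $B$ consist of the $2r$ edges within $r$ steps of $x$ along this thread. The nearest node of degree at least three is at distance $r$ from $x$, so $r\le d$.

Take a breadth-first spanning tree rooted at $x$. For each of the $\beta$ non-tree edges $uv$, walk along the tree from $x$ to $u$, cross to $v$, and return along the tree. This walk has length at most $2d+1$ and does not backtrack. Its first $r$ and last $r$ steps are therefore $2r$ distinct steps in $B$. In total, these walks take at most $\beta(2d+1-2r)$ steps outside $B$.

Let $S$ be the set of nodes below a tree edge. The total number of traversals of that edge equals the number of ends of non-tree edges in $S$. Summing degrees over $S$, this number is

$$1+\sum_{v\in S}(\deg v-2).$$

Thus every edge is traversed. If a tree edge is traversed only once, then $S$ is a path of degree-two nodes ending at a non-tree edge. So every edge traversed only once lies on a thread containing a non-tree edge. There are at most $\beta(2r+1)$ such edges.

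Writing $m_K$ for the number of core edges, we obtain

$$2(m_K-2r)\le\beta(2d+1-2r)+\beta(2r+1)=2\beta(d+1).$$

Hence $|K|=m_K-\beta+1\le\beta d+2r+1$. This proves (4) and completes the proof of Theorem 3.3. ∎

## A.5 Proof of Theorem 3.6

The upper bound follows from (1) and Corollary 3.4(a). For the lower bound, we use the graphs $G_{2t+1,t}$ and $H_{2t+1,t}$ of Krebs & Verbitsky (2015, Sections 3–4), which give the following.

> For $N=2t^2+13t+6$, there are connected graphs $G_0,H_0$ with $N$ nodes and $M=N+O(\sqrt N)$ edges that color refinement distinguishes, although their color histograms agree after $T=(1-o(1))N$ rounds.

The edge count can be read from their construction. Degrees are bounded, and each of the $t$ blocks has boundedly many nodes of degree greater than two. By Appendix A.2, the covers of $G_0$ and $H_0$ are not isomorphic.

Choose the largest $t$ with $M\le\beta$, so that $T=(1-o(1))\beta$. Put $q=\max\{1,d-2\}$. Replace each edge by a path of length $q$, and add a hub adjacent to all original nodes. Give attributes $0$, $1$ and $2$ to subdivision nodes, original nodes and the hub, respectively. The resulting graphs $G,H$ have equal order, cycle rank $M$, and diameter at most $2\lfloor q/2\rfloor+2\le d$.

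Deleting the lifts of the hubs from $\tilde G$ and $\tilde H$ leaves subdivided copies of $\tilde G_0$ and $\tilde H_0$. Hence $\Delta(G,H)>0$.

Let $c_a$ denote the color after $a$ rounds in $G_0$ or $H_0$. Assign *budgets* to the following pairs of nodes of $G$ and $H$.

- The pair of hubs has budget $qT$.
- Original nodes $u,u'$ with $c_a(u)=c_a(u')$ and $0\le a\le T$ have budget $qa$.
- Suppose edges $uv,u'v'$ satisfy $c_a(u)=c_a(u')$ and $c_{a-1}(v)=c_{a-1}(v')$, with $1\le a\le T$. For $0<i<q$, their $i$-th subdivision nodes, counted from $u$ and $u'$, have budget $qa-i$.

Every listed pair has equal attributes. A pair with budget $b\ge1$ has a bijection of neighborhoods consisting of pairs with budget at least $b-1$. For hubs, this follows from equality of the $c_T$ histograms. For original nodes, it follows from the definition of refinement. For subdivision nodes, move in parallel along the two paths. By induction, $\rho_j$ vanishes on all pairs with budget at least $j$.

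The $c_T$ histogram determines the number of edges with each unordered pair of $c_{T-1}$ colors. Match original nodes according to $c_T$, match subdivided edges according to these color pairs, and match the hubs. All matched nodes have budget at least $q(T-2)$. Thus $\delta_{q(T-2)}(G,H)=0$, and $L(\beta,d)>q(T-2)$. ∎

## A.6 Proof of Theorem 3.7

**The construction.** Let $Z=\mathbb Z/2k\mathbb Z$, and let $|x|\in\{0,\dots,k\}$ be the cyclic distance from $x$ to $0$. Take nodes $a_x,b_x$ for $x\in Z$. Join $a_x$ to the two distinct nodes

$$b_{|x+1|}\quad\text{and}\quad b_{-|x-1|}.$$

The neighbors of $b_y$ then have the following indices.

| $y$ | indices of neighbors |
|---|---|
| $0$ | $-1,\ 1$ |
| $0<y<k$ | $-1-y,\ -1+y$ |
| $k$ | $k-1,\ k+1$ |
| $-k<y<0$ | $1+y,\ 1-y$ |

This 2-regular graph splits into two parts. Let $G$ consist of the $a_x$ with $x$ odd and the $b_y$ with $y$ even. Let $H$ consist of the other nodes.

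Let $R\subseteq V(G)\times V(H)$ relate nodes with the same letter whose indices differ by $\pm1$. Every related pair has a bijection of neighborhoods inside $R$. For $a$-nodes, this holds because $|x|$ changes by exactly one when $x$ does. For two $b$-nodes in the same row of the table, it is immediate. The remaining pairs are these:

- $b_0$ has neighbor indices $\{-1,1\}$, while $b_1$ and $b_{-1}$ have $\{-2,0\}$ and $\{0,2\}$.
- $b_k$ has $\{k-1,k+1\}$, while $b_{k-1}$ and $b_{k+1}$ have $\{k-2,k\}$ and $\{k,k+2\}$.

**Lemma A.3.** *Both $G$ and $H$ are cycles. Every letter-preserving isomorphism $\tilde G\to\tilde H$ maps a lift of some $a_x$ to a lift of some $a_{x'}$ with $|x-x'|=k-1$.*

*Proof.* By the table, distinct $a$-nodes whose indices sum to $\pm2$ share a neighbor. The sequence

$$x'_t=(-1)^t\,2t$$

has period $k$, lists every even residue, and has consecutive sums $\pm2$. So $H$ is a cycle with its $a$-nodes in this order. For $G$, put

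$$x_t=\begin{cases}(-1)^t(2t+1),&-k/2\le t<0,\\ -(-1)^t(2t+1),&0\le t<k/2.\end{cases}$$

This lists every odd residue. Consecutive sums within each half are $\pm2$. The middle pair $\{1,-1\}$ shares $b_0$, and the end pair $\{k-1,k+1\}$ shares $b_k$. So $G$ is a cycle with its $a$-nodes in this order.

Both covers are two-way infinite paths. On $k$ consecutive lifts of $a$-nodes, a letter-preserving isomorphism therefore matches $x_t$ with $x'_{\eta t+j}$, for some $\eta=\pm1$ and some integer $j$. With $\theta=(-1)^j\eta$,

$$x'_{\eta t+j}=\theta(-1)^t(2t+2\eta j).$$

On one of the two halves we have $x_t=-\theta(-1)^t(2t+1)$. There,

$$x'_{\eta t+j}-x_t=\theta(-1)^t(4t+2\eta j+1).$$

As $t$ runs through this half, $4t+2\eta j+1$ runs through all elements of $Z$ in one odd class modulo four. That class contains $k-1$ or $k+1$, and both have cyclic distance $k-1$ from zero. ∎

**Part (a).** Put $f(a_x)=(|x-y|)_{y\in Z}$ and $f(b_x)=(2k,\dots,2k)$. Then $\|f(a_x)-f(a_{x'})\|_\infty=|x-x'|$. So $R$ is a 1-bisimulation, and Lemma A.2 gives $\delta_l\le1$ for all $l$. An isomorphism of covers that does not preserve letters costs at least $k$. One that preserves them costs at least $k-1$ by Lemma A.3.

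**Part (b).** For each $x$, add new nodes $c_x,e_x,z_x$, the path $a_xc_xe_xa_{x+2}$, and the edge $c_xz_x$. Put $f(a_x)=|x|$, and give all other nodes attribute zero. Each enlarged graph has $5k$ nodes and maximum degree four. Extending $R$ to the new letters by the same rule gives a 1-bisimulation, so $\delta_l\le1$ for all $l$.

The letters $z,c,a$ have degrees $1,3,4$. Among nodes of degree two, the $e$-nodes are those with a neighbor of degree three. Hence every isomorphism of covers preserves letters. Conversely, a node's letter determines its number of neighbors of each letter, so nodes with the same letter are structurally equivalent. All nodes except the $z_x$ lie in the core. Thus $\kappa=k$.

An isomorphism of the enlarged covers maps an infinite path over the original cycle of $G$ onto one over that of $H$. By Lemma A.3, it matches lifts of some $a_x$ and $a_{x'}$ with $|x-x'|=k-1$. From every lift of an $a$-node there is a unique path with letters $a,c,e,a$. Following these paths, the isomorphism matches lifts of $a_{x+2i}$ and $a_{x'+2i}$ for all $i\ge0$. Since $x'$ is even, we can choose $i$ with $x'+2i=0$ in $Z$. The matched attributes are then $k-1$ and $0$, so $\Delta\ge k-1$. ∎

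## A.7 Proofs of Theorems 4.2 and 4.3

For a directed edge $e=(u\to v)$, let $I(e)=\{w\to u:w\in N(u)\setminus\{v\}\}$. Define

$$\nu_0(u\to v,\,u'\to v')=\rho_0(u,u'),\qquad \nu_{t+1}(e,e')=\max\{\nu_t(e,e'),W_{\nu_t}(I(e),I(e'))\}.$$

By induction, $\nu_t(e,e')$ is the least cost of a rooted isomorphism between the depth-$t$ branches behind lifts of $e$ and $e'$. The distance between radius-$l$ balls at $v,w$ is therefore the maximum of $\rho_0(v,w)$ and the $W_{\nu_{l-1}}$-distance between their sets of incoming edges. Applying the proof of Lemma A.1(c) to this recursion gives the interpretation of $\delta_l^{\rm nb}$ in Definition 4.1.

*Proof of Theorem 4.2.* Suppose $\Delta<\infty$, and let $\varphi$ attain it. Every pair in $R_\varphi$ has balls at distance at most $\Delta$. By Lemma A.2, $R_\varphi$ contains a bijection. Hence $\delta_l^{\rm nb}\le\Delta$.

Conversely, let $l>4m^2$ and $\varepsilon=\delta_l^{\rm nb}<\infty$. Let $S_t$ be the set of pairs of directed edges, one from each graph, with $\nu_t\le\varepsilon$. These sets decrease, each determines the next, and $|S_0|\le4m^2$. Thus $S_{l-1}=S_l$.

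Choose $v,w$ whose balls have distance at most $\varepsilon$. Their incoming edges can be matched inside $S_{l-1}$. For every $(e,e')\in S_{l-1}=S_l$, the sets $I(e)$ and $I(e')$ can again be matched inside $S_{l-1}$. Continuing outward produces an isomorphism of covers of cost at most $\varepsilon$. ∎

*Proof of Theorem 4.3.* Form $G$ by joining a hub to all nodes of two disjoint $p$-cycles. Form $H$ in the same way from cycles of lengths $p-1$ and $p+1$. Node $i$ of a $q$-cycle, with $0\le i<q$, has *phase* $i/q$. Its attribute is the distance from its phase to the nearest integer. The hubs have attribute zero.

An isomorphism of covers preserves lifts of hubs, by degree. It therefore maps an infinite path over a $p$-cycle onto one over a $q$-cycle, with $q=p\pm1$. As $p$ and $q$ are coprime, it matches some lift of node $0$ with a lift of node $\lfloor q/2\rfloor$. Its cost is at least $1/3$.

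For the other bound, sort the $2p$ cycle nodes of each graph by phase, with ranks $0,\dots,2p-1$. For $0\le\theta<1$, at least $2p\theta$ phases are less than $\theta$, and at most $2p\theta+2$ are at most $\theta$. So the phase at rank $j$ lies in $[(j-1)/(2p),\,j/(2p)]$. In particular, nodes whose ranks differ by at most one have phases within $1/p$.

Match the hubs, and match nodes of equal rank. For each matched pair, build an isomorphism of balls outward. At a pair of cycle nodes, match successors, predecessors and hubs with each other. At a pair of hubs, match the remaining neighbors in rank order. At most one parent has been removed from each list, so the matched ranks differ by at most one.

At the root, and immediately after a hub, the phase difference is at most $1/p$. Each step along a cycle changes it, modulo one, by at most $1/(p(p-1))$. The attribute is a 1-Lipschitz function of the phase modulo one. Therefore

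$$\delta_l^{\rm nb}(G,H)\le\frac1p+\frac{l}{p(p-1)}\le\frac{p+l}{p(p-1)}.\qquad∎$$
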